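# A Cube-Root Law for Data Splitting in Rotational Invariant Holdout Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The holdout covariance estimator takes its eigenvectors from a train set and its eigenvalues from a test set. Its optimal train-test ratio grows as the square root of the dimension $n$. We ask what becomes of this law when the eigenvectors are refitted on the whole sample after validation. We treat Gaussian data and any well-conditioned population matrix that is not nearly scalar. With more observations than variables, the optimal ratio grows as $n^{1/3}$, and the excess error over the oracle falls from order $n^{-1/2}$ to $n^{-2/3}$. With fewer observations than variables the square-root law returns, but a shift of ranks restores the faster rate. We obtain the leading constants in both regimes. For inverse Wishart populations and $k=o(n^{1/3})$, we also compare the two versions of $k$-fold cross-validation, and find that the better one depends on the aspect ratio.

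## 1 Introduction

When the dimension $n$ is comparable to the number $t$ of observations, the eigenvalues of a sample covariance matrix need correction. The benchmark is the oracle estimator, which gives each sample eigenvector its true variance. Ledoit and Péché (2011) found its limit at fixed $q=n/t$.

Cross-validation (CV) estimates these variances on held-out data. Lam (2016) proved that one split suffices to reach the oracle error asymptotically. Lamrani, Bongiorno and Potters (2025) computed the holdout error for a white inverse Wishart population, and showed that the best ratio $k=t/t_{\rm out}$ is proportional to $\sqrt n$. Lamrani, Collins and Bouchaud (2025) extended this analysis to rotationally invariant noise.

These results concern an estimator that keeps the train eigenvectors. Lamrani, Bongiorno and Potters also define a rotational invariant holdout, which attaches the same eigenvalues, rank by rank, to the eigenvectors of the whole sample. It goes back to Abadir, Distaso and Žikeš (2014), whose theory has $n$ negligible compared to $t$; see also Bartz (2016). To our knowledge, its error at fixed $q$ has not been computed. Lamrani, Bongiorno and Potters report from simulations, without proof, that its $k$-fold version is the weaker one.

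In this paper we ask whether refitting helps, and whether the square-root law survives it. Without refitting, removing a fraction $1/k$ of the data costs an error of order $1/k$. With refitting, the cost is the squared distance between the oracle spectra at the two sample sizes. We show that it is of order $1/k^2$ for $q<1$, however irregular the population spectrum, and of order $1/k$ for $q>1$. For inverse Wishart populations with $q<1$, we also find the reverse of the reported $k$-fold ordering in the high-dimensional limit.

The proof needs a mean-square approximation of the oracle eigenvalues with error $o(n^{-2/3})$. Ding, Li and Yang (2024) prove their convergence, and the bounds of Lin and Pan (2024) give an error $n^{-1+\varepsilon}$. Both works assume regular, separated spectral edges and a density bounded below in the bulk. We prove a weaker but sufficient rate without these assumptions, so that cusps, small gaps and bounded spikes are allowed.

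Section 2 sets the definitions. Section 3 derives the error and the optimal split, first in general and then for the white inverse Wishart.

## 2 Definitions

### 2.1 Cross-validation estimators

Let $X\in\mathbb R^{n\times t}$ have i.i.d. $\mathcal N(0,\Sigma)$ columns, and let $E=XX^T/t$. We split the columns into a test set of size $m=t_{\rm out}=t/k$ and a train set of size $t_{\rm in}=t-m$, with sample covariances $E_{\rm out}$ and $E_{\rm in}$. Let $u_i$ and $v_i$ be the eigenvectors of $E$ and $E_{\rm in}$, ranked by decreasing eigenvalue. The basis of a kernel is drawn uniformly at random. Put
$$d_i=u_i^T\Sigma u_i,\qquad d^{\rm in}_i=v_i^T\Sigma v_i,\qquad \hat d_i=v_i^TE_{\rm out}v_i .$$

**Definition 2.1.** The oracle, holdout and rotational invariant holdout estimators are
$$\Xi^{O}=\sum_i d_iu_iu_i^T,\qquad \Xi^{H}=\sum_i\hat d_iv_iv_i^T,\qquad \Xi^{RH}=\sum_i\hat d_iu_iu_i^T .$$
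When $m$ divides $t$, the averages of $\Xi^H$ and $\Xi^{RH}$ over $k$ disjoint test sets are denoted by $\Xi^{CV}$ and $\Xi^{RCV}$.

For a random matrix, set $\|A\|^2=\mathbb E\,\tau(AA^T)$ with $\tau=\frac1n\mathrm{Tr}$, and write $(A,B)$ for the associated inner product. We identify $y\in\mathbb R^n$ with the function $s\mapsto y_{\lceil ns\rceil}$ on $(0,1)$, and set $\|y\|^2=\mathbb E\int_0^1y^2ds$. The **excess error** of an estimator is
$$\mathcal E(\Xi)=\|\Xi-\Sigma\|^2-\|\Xi^O-\Sigma\|^2 .$$

**Assumption 2.1.**

- (H1) The eigenvalue distribution $H$ of $\Sigma$ is supported in $[h_1,h_2]\subset(0,\infty)$ and has variance at least $h_0>0$.
- (H2) The ratio $\theta=t/n=1/q$ lies in a compact interval $\Theta\subset(0,\infty)\setminus\{1\}$.

A split is **admissible** if $\theta_{\rm in}=t_{\rm in}/n$ also lies in $\Theta$. Throughout, $n$ is large. The constants $c,C>0$ and all error terms depend only on $h_0,h_1,h_2,\Theta$. When $q$ is called fixed, $1/q$ is interior to $\Theta$.

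### 2.2 Oracle eigenvalues in high dimension

Write $\langle\cdot\rangle$ for integration of $\sigma$ against $H$, and set
$$Z(w)=w\Big(\theta+\Big\langle\frac{\sigma}{w-\sigma}\Big\rangle\Big)=\theta w+\langle\sigma\rangle+\Big\langle\frac{\sigma^2}{w-\sigma}\Big\rangle .$$

**Theorem 2.1** (Marčenko and Pastur, 1967; Silverstein and Choi, 1995). *For $\operatorname{Im}z>0$, the equation $Z(w)=z$ has a unique solution $w=w_\theta(z)=a+ib$ with $b>0$. It extends continuously to real $z\ne0$, and*
$$\frac1{w(z)}=\int\frac{d\mu(y)}{z-y}+\frac{(\theta-1)_+}{z}.\tag{1}$$
*The measure $\mu$ has mass $\min(1,\theta)$, density $b/(\pi|w|^2)$, and support in $[h_1(1-\sqrt\theta)^2,h_2(1+\sqrt\theta)^2]$.*

This measure describes the $N=\min(n,t)$ nonzero eigenvalues $x_1\ge\dots\ge x_N$ of $XX^T/n$. Fix a compact interval $I\subset(0,\infty)$ containing all the intervals above in its interior. The singular values of a standard Gaussian $n\times t$ matrix lie within distance $y$ of $[|\sqrt t-\sqrt n|,\sqrt t+\sqrt n]$, except with probability $2e^{-y^2/2}$ (Davidson and Szarek, 2001). Hence all $x_i$ lie in $I$, except with probability $Ce^{-cn}$.

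Let $Q=|w-\sigma|^2$ and $z=x+i\eta$. The imaginary part of $Z(w)=z$ gives $\langle\sigma^2/Q\rangle=\theta-\eta/b$. Thus $\langle\sigma^2/Q\rangle\le\theta$, also on the real axis. At a real point with $b>0$, the imaginary parts of $Z(w)$ and $Z(w)/w$ give
$$\langle\sigma^2/Q\rangle=\theta,\qquad\langle\sigma/Q\rangle=x/|w|^2.\tag2$$

We also use $f(z,\omega)=z/\omega+(\theta-1)\log\omega+\langle\log(\omega-\sigma)\rangle$. Since $\partial_\omega f=(Z(\omega)-z)/\omega^2$, the derivatives of $f(z,w_\theta(z))$ in $z$ and $\theta$ are $1/w$ and $\log w$. Integrating (1) and matching at infinity gives
$$f(z,w(z))=\int\log(z-y)\,d\mu(y)+(\theta-1)_+\log z+\theta-\theta\log\theta.\tag3$$

**Definition 2.2.** For $x\in I$, let $\xi(x)=\theta|w(x)|^2/x$; this is the Ledoit–Péché formula. For $s<\min(1,\theta)$, let $x_\theta(s)$ be the upper quantile defined by $\mu((x_\theta(s),\infty))=s$. The **oracle profile** is $\xi_\theta(s)=\xi(x_\theta(s))$. If $\theta<1$, we extend it to $s>\theta$ by the constant
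$$\xi_{\rm ker}=-\theta w_0/(1-\theta),$$
where $w_0=w(0)<0$ solves $\langle\sigma/(\sigma-w_0)\rangle=\theta$. Finally,
$$M(\theta)=\|\xi_\theta\|^2,\qquad\Delta=\|\xi_\theta-\xi_{\theta_{\rm in}}\|^2 .$$

The next estimate parallels that of Biane (1997) for semicircular convolutions.

**Property 2.1.** *On $I$ we have $c\le|w|\le C$, the function $a$ is non-decreasing, and $\int_{b>0}b^2|w'|^2dx\le C$. With $\delta=|x-\tilde x|+|\theta-\tilde\theta|$ and $b=\operatorname{Im}w_\theta(x)$,*
$$|w_\theta(x)-w_{\tilde\theta}(\tilde x)|\le C\min(\delta^{1/3},\delta/b^2).\tag4$$

*Proof.* Take $x\in I$ and $0<\eta\le1$. The two forms of $Z$, Cauchy–Schwarz and $\langle\sigma^2/Q\rangle\le\theta$ give $c\le|w|\le C$. Next,
$$\operatorname{Re}Z'(w)=\eta/b+2b^2\langle\sigma^2/Q^2\rangle\ge\eta/b+cb^2 .$$
Hence $|w'|\le C\min(\eta^{-2/3},b^{-2})$ and $\operatorname{Re}w'\ge cb^2|w'|^2$. The second inequality gives the monotonicity of $a$ and, by integration, the integral bound.

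Also $\partial_\theta w=-ww'$. Moving up to height $\delta$, across, and down gives the bound $C\delta^{1/3}$. This implies the other bound when $\delta>cb^3$. When $\delta\le cb^3$, it shows that $\operatorname{Im}w\ge b/2$ on the segment joining the two points, and there the derivatives are at most $C/b^2$. ∎

**Property 2.2.** *The profile $\xi_\theta$ is non-increasing outside a null set. If $\theta>1$, then $a>0$ wherever $b>0$. If $\theta<1$, let $w_-<0$ solve $\langle\sigma^2/(\sigma-w_-)^2\rangle=\theta$. Then $w=w_-$ at the lower edge of $\mu$, and*
$$J:=\xi_\theta(\theta^-)-\xi_{\rm ker}\ge c,\qquad\int_0^1\xi_\theta\,ds=\langle\sigma\rangle .$$

*Proof.* If $a\le0$, then $\langle\sigma^2/Q\rangle\le1$, which contradicts (2) when $\theta>1$. For $\theta<1$, a point with $a<0$ has $b>0$ exactly when $a>w_-$. By (1), $w$ is negative below the support and positive above it. Continuity and monotonicity of $a$ then identify the lower edge.

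Each value $\xi$ of the profile at a point with $b>0$ comes from a quadratic $Q=\sigma^2-2a\sigma+R$, positive on $[h_1,h_2]$, with $\langle\sigma^2/Q\rangle=\theta$ and $\langle\sigma/Q\rangle=\theta/\xi$. The same holds for the kernel, with $Q=\sigma(\sigma-w_0)$, and for the lower edge, with $Q=(\sigma-w_-)^2$.

Two such quadratics must cross, so $Q-\tilde Q=2(\tilde a-a)(\sigma-\sigma_*)$ for some $\sigma_*\in[h_1,h_2]$. Therefore
$$\frac\theta\xi-\frac\theta{\tilde\xi}=\Big\langle\sigma\Big(1-\frac\sigma{\sigma_*}\Big)\Big(\frac1Q-\frac1{\tilde Q}\Big)\Big\rangle=\frac{2(\tilde a-a)}{\sigma_*}\Big\langle\frac{\sigma(\sigma-\sigma_*)^2}{Q\tilde Q}\Big\rangle .$$
Thus $\xi$ increases with $a$. For the kernel and the edge, evaluation at $\sigma=0$ gives $2(\tilde a-a)\sigma_*=w_-^2\ge c$. Then (H1) gives $J\ge c$.

Finally, $1-\theta w(z)/z\sim\langle\sigma\rangle/z$ at infinity. This function has residue $(1-\theta)\xi_{\rm ker}$ at $0$, and its jump across the support corresponds to the measure $\xi\,d\mu$. Cauchy's formula gives the last identity. ∎

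### 2.3 White inverse Wishart populations

The white inverse Wishart is $\Sigma=(t^*-n-1)W^{-1}$, where $W\sim\mathcal W_n(t^*,\mathbb 1)$ and $n/t^*\to p/(1+p)$ with $p>0$ fixed. Its limiting spectral law $H_p$ has mean $1$ and variance $p$. The transform $T=\langle\sigma/(w-\sigma)\rangle$ of $H_p$ satisfies $wT(1-pT)=1+T$ (Potters and Bouchaud, 2020).

Set $\lambda=qx$, $r=p/(p+q)$ and $\beta=q^2/(p+q)$. Eliminating $T$ from $\lambda=w(1+qT)$ gives
$$w^2-(\lambda+r\lambda+1-r-\beta)\,w+\lambda(r\lambda+1-r)=0 .$$
Hence $b>0$ exactly between $\lambda_\pm=(\sqrt{1+p}\pm\sqrt{p+q})^2$, and there
$$\xi=r\lambda+1-r,\qquad|w|^2=\lambda\xi,\qquad 2a=\lambda+\xi-\beta.\tag5$$
For $q>1$ we also get $\xi_{\rm ker}=1-r$.

## 3 Derivation of the Estimation Error for the Rotational Invariant Holdout

### 3.1 General case

The main result is the following.

**Proposition 3.1.** *Under Assumption 2.1, uniformly over $\Sigma$ and admissible splits,*
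$$\mathcal E(\Xi^{RH})=(1+o(1))\Big(\frac{2M(\theta_{\rm in})}m+\Delta\Big),\tag6$$
$$\mathcal E(\Xi^{RH})\le(1+o(1))\,\mathcal E(\Xi^H),\qquad\mathcal E(\Xi^H)\ge c\Big(\frac1m+\frac mn\Big).\tag7$$
*For every split, admissible or not,*
$$\mathcal E(\Xi^{RH})\ge c\Big(\frac1m+\frac{m^2}{n^2}\Big).\tag8$$

We first replace the oracle eigenvalues by their profile, and then prove the proposition. The optimal split will follow from the behavior of $\Delta$.

#### 3.1.1 Approximation of the oracle eigenvalues

Let $\gamma=(\log n)^2/n$ and $\varepsilon_n=\gamma^{3/8}$, so that $\varepsilon_n=o(n^{-1/3})$.

**Proposition 3.2.** *Under Assumption 2.1, $\|d-\xi_\theta\|\le C\varepsilon_n$.*

The proof uses the relation between an expected absolute determinant and a density of eigenvalues, familiar from Fyodorov (2004) and Auffinger, Ben Arous and Černý (2013).

*Proof.* **Step 1: the density of eigenpairs.** For a unit vector $u$, let $d_u=u^T\Sigma u$. Let $X_u$ be the matrix $(\mathbb 1-\Sigma uu^T/d_u)X$ with its last column set to zero. Its other columns have the law $\mathcal N(0,\Sigma)$ conditioned to lie in $u^\perp$. On $u^\perp$, their covariance has determinant $\det\Sigma/d_u$. Let $P$ and $P_u$ be the monic polynomials of degree $N$ whose roots are the squared singular values of $X/\sqrt n$ and $X_u/\sqrt n$.

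Almost every $X$ has $2N$ representations $X=\varsigma uv^T+X'$ with $\varsigma>0$, unit vectors $u,v$, $u^TX'=0$ and $X'v=0$. The off-diagonal blocks of $dX$ are $\varsigma\,du-X'dv$ and $\varsigma\,dv-X'^Tdu$. The Jacobian is therefore
$$\varsigma^{|t-n|}\prod_{j<N}|\varsigma^2-\varsigma_j(X')^2| .$$
The Gaussian exponent splits into $\varsigma^2u^T\Sigma^{-1}u$ and $\mathrm{Tr}(X'^T\Sigma^{-1}X')$. We integrate out $X'$ and $v$, put $\varsigma^2=nx$, and apply Stirling's formula to the areas of the two spheres. For every $\varphi\ge0$ that is even in $u$ and vanishes for $x\notin I$, this gives
$$\mathbb E\sum_{i\le N}\varphi(x_i,u_i)=n^{O(1)}\iint\varphi(x,u)K(x,u)\,\mathbb E|P_u(x)|\,du\,dx.\tag9$$
Here $du$ is the uniform probability on the sphere, and
$$K(x,u)=(\det\Sigma)^{-1/2}\exp\Big\{\frac n2\big[1+\theta+|\theta-1|\log x-\theta\log(\theta d_u)-x\,u^T\Sigma^{-1}u\big]\Big\}.$$

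Let $U(z)=\int\log|z-y|\,d\mu(y)$. By (1), $U$ is $C$-Lipschitz on $\mathbb C$. Let $F(\omega)=\operatorname{Re}f(x,\omega)$ and $\psi(y)=y-1-\log y\ge0$. For complex $\omega\neq0$ outside the spectrum of $\Sigma$, put
$$A=|\omega-\Sigma|^2\Sigma^{-1},\qquad y=\frac{x\,u^TAu}{|\omega|^2},\qquad y'=\frac{x\,d_u}{\theta|\omega|^2}.$$
If $\zeta$ is uniform on the sphere, the direction of $A^{-1/2}\zeta$ has density $g_\omega(u)=(\det A)^{1/2}(u^TAu)^{-n/2}$. Substituting $x\,u^T\Sigma^{-1}u=y+2x\operatorname{Re}(1/\omega)-\theta y'$ and using (3), we obtain
$$K(x,u)e^{nU(x)}=g_\omega(u)\exp\Big\{-n[F(\omega)-F(w(x))]-\frac n2\psi(y)+\frac t2\psi(y')\Big\}.\tag{10}$$

**Step 2: a lower bound on $K$.** We claim that
$$\int K(x,u)\,du\ge n^{-C}e^{-nU(x)}\quad\text{on the support of }\mu.\tag{11}$$
By continuity we may assume $b>0$. Take $\omega=w(x)$ in (10). Under $g_\omega$, in an eigenbasis of $\Sigma$,
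$$Y:=1/y-1=\sum_j\alpha_j\zeta_j^2-1,$$
where $\alpha_j\ge0$ and $\sum\alpha_j=n$ by (2).

The values of $Y$ at the $n$ cyclic shifts of $\zeta$ sum to zero. So $\{Y\ge0\}$ and $\{Y\le0\}$ each have probability at least $1/n$. The great circle through two independent uniform points thus contains a zero of $Y$ with probability at least $n^{-2}$. A uniform point on this circle is uniform on the sphere, and $Y$ is $2n$-Lipschitz. Hence $\mathbb P(|Y|\le n^{-1/2})\ge cn^{-7/2}$. On this event $n\psi(y)\le C$, which proves (11).

**Step 3: an upper bound on the determinant.** Let $S=\sup_{\mathbb C}|P|e^{-nU}$. Off the support of $\mu$, the function $\log|P|-nU$ is subharmonic, and it tends to $0$ at infinity. So $S\ge1$, and $S$ is attained at a point $x_0$ of the support. We have $|P|\le C|P(x_0)|$ within distance $1/n$ of $x_0$. Cauchy's estimate then gives $|P|\ge|P(x_0)|/2$ within distance $c/n$.

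Take $L=C(1+\|X\|_{\rm op}^2/n)$ larger than $\max I$ and than all roots of $P$ and of the $P_u$. Since $X-X_u$ has rank at most two, the counting functions of the roots of $P$ and $P_u$ differ by at most two. For $x\in I$ and $\eta=n^{-3}$, the function $y\mapsto\log|x+i\eta-y|$ has total variation at most $2\log(2L/\eta)$ on $[0,L]$. Therefore
$$(\eta/2L)^4\le\frac{|P_u(x+i\eta)|}{|P(x+i\eta)|}\le(2L/\eta)^4.\tag{12}$$

Adding $i\eta$ to $x$ increases both $|P|$ and $|P_u|$. It increases $|P_u|$ by a factor at most $\sqrt e$, unless $x$ is within $\sqrt n\,\eta$ of a root. Such $x$ form a set of measure $o(1/n)$. Also $K(x,u)\ge cK(x_0,u)$ for $|x-x_0|\le1/n$. It follows that, for every $u$,
$$\int_IK(x,u)|P_u(x)|\,dx\ge n^{-C}L^{-4}S\,e^{nU(x_0)}K(x_0,u).$$
Integrate in $u$, use (11), and apply (9) with $\varphi=1_I$. This gives $\mathbb E[L^{-4}S]\le n^C$.

Now $S\le(CL)^n$, and $\mathbb P(L>y)\le e^{-cny}$ for $y\ge C$. Splitting according to whether $L$ exceeds a large constant gives the first bound below, and (12) then gives the second:
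$$\mathbb E[L^4S]\le n^C,\qquad\mathbb E|P_u(x)|\le n^Ce^{nU(x)}\quad(x\in I).\tag{13}$$

**Step 4: the eigenvalues.** Let $\mu_n=\frac1n\sum_{i\le N}\delta_{x_i}$. By (13), except with probability $O(n^{-2})$, we have $\log S\le C\log n$ and all $x_i$ lie in $I$. The function
$$G(z)=1+\log S+n\int\log(z-y)\,d(\mu-\mu_n)(y)$$
is then analytic outside $I$, including at infinity, and has positive real part.

We use the classical proof of Kolmogorov's inequality for conjugate functions. For $0<\alpha<1$ we have $\cos(\alpha\pi/2)|G|^\alpha\le\operatorname{Re}G^\alpha$. Harmonic measure from infinity is the arcsine law on $I$, whose density is bounded below. The mean value property and Fatou's lemma give
$$\int_I\big|\pi n(\mu-\mu_n)((x,\infty))\big|^\alpha dx\le\frac{C(1+\log S)}{1-\alpha}.$$
The quantity raised to the power $\alpha$ is at most $\pi n$. Choosing $\alpha=1-1/\log n$ and writing $\delta(s)=|x_{\lceil ns\rceil}-x_\theta(s)|$, we get
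$$\int_0^{N/n}\delta(s)\,ds=\int_I|(\mu-\mu_n)((x,\infty))|\,dx\le C\gamma.\tag{14}$$

**Step 5: the eigenvectors.** Fix $x\in I$. We first show that
$$\max_{|\omega|=R}F(\omega)\ge F(w(x))\quad\text{for all }R>0.\tag{15}$$
On the circle of radius $R$, $F$ is a concave function of $\operatorname{Re}\omega$, with derivative $x/R^2-\langle\sigma/|\omega-\sigma|^2\rangle$. At $\omega=w$, this derivative vanishes if $b>0$. If $b=0$, its product with $w$ equals $\theta-\langle\sigma^2/Q\rangle\ge0$. In both cases $w$ maximizes $F$ on its own circle.

Since $F$ is subharmonic on $\mathbb C\setminus\{0\}$, the maximum in (15) is convex in $\log R$, by Hadamard's three-circles theorem. It dominates $F(Rw/|w|)$, which touches it at $R=|w|$ with zero derivative. This proves (15).

Let $\Gamma(R)$ be the difference of the two sides of (15). Applying (15) at a nearby parameter $\tilde\theta$ gives
$$\Gamma(R)\ge\int_\theta^{\tilde\theta}\big(\log|w_\vartheta(x)|-\log R\big)\,d\vartheta .$$
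Take $R^2=xd_*/\theta$ with $d_*\in[h_1,h_2]$. At $\vartheta=\theta$ the integrand equals $\frac12\log(\xi(x)/d_*)$. Take $\tilde\theta=\theta\pm h$ with the same sign, where $h=\max(\gamma^{3/4},b(x)\sqrt\gamma)$. By (4), used on a slightly larger $\Theta$, the integrand varies by at most $C\gamma/h$. Hence
$$\Gamma(R)\ge ch\,|d_*-\xi(x)|-C\gamma .$$

Now use (10) with the maximizer $\omega$ on this circle. Since $y'=d_u/d_*$,
$$\int_{|d_u-d_*|\le1/n}K(x,u)e^{nU(x)}du\le Ce^{-n\Gamma(R)}.$$
The right side is at most $Ce^{-(\log n)^2}$ when $|d_*-\xi(x)|\ge C'\gamma/h$. Sum over a grid of such $d_*$ of mesh $1/n$, and apply (9) and (13). Except with probability $O(n^{-2})$,
$$|d_i-\xi(x_i)|^2\le C\min\big(\gamma^{1/2},\gamma/b(x_i)^2\big)\quad\text{for all }i\le N.\tag{16}$$

**Step 6: summation.** Write $b=b(x_\theta(s))$, so that $ds\le Cb\,dx$. In particular, the set $\{s:b\le\gamma^{1/4}\}$ has measure $O(\gamma^{1/4})$.

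By (14), the set $\{\delta>cb^3\}$ also has measure $O(\gamma^{1/4})$. It contributes $O(\gamma^{3/4})$ to the average of (16). Off this set, $b(x_{\lceil ns\rceil})\ge b/2$ by (4). There (16) is at most $C\gamma^{3/4}/b$, whose integral is $O(\gamma^{3/4})$.

Next, (4) gives
$$|\xi(x_{\lceil ns\rceil})-\xi_\theta(s)|^2\le C\min(\delta^{2/3},\delta^2/b^4)\le C\delta/b .$$
On $\{b>\gamma^{1/4}\}$ this integrates to $O(\gamma^{3/4})$. On the complement, Hölder's inequality bounds $\int\delta^{2/3}$ by $C\gamma^{2/3}\gamma^{1/12}=C\gamma^{3/4}$. The exceptional events cost $O(n^{-2})$, since $d$ and $\xi_\theta$ are bounded.

It remains to treat the kernel when $\theta<1$. Given $X$, each $d_i$ with $i>N$ has variance $O(1/n)$ and mean $(\mathrm{Tr}\,\Sigma-\sum_{j\le N}d_j)/(n-N)$. By the bounds just proved and Property 2.2, this mean is within $C\varepsilon_n$ of $\xi_{\rm ker}$ in $L^2$. ∎

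#### 3.1.2 Proof of Proposition 3.1

Since $\Xi^{RH}$ and $\Xi^O$ share their eigenvectors, $\mathcal E(\Xi^{RH})=\|\hat d-d\|^2$. Given the train eigenvectors, $\hat d_i$ has the law of $d_i^{\rm in}\chi^2_m/m$. Proposition 3.2 therefore gives, for every split,
$$\mathcal E(\Xi^{RH})^{1/2}=\Big(\frac2m\|d^{\rm in}\|^2+\|d^{\rm in}-\xi_\theta\|^2\Big)^{1/2}+O(\varepsilon_n).\tag{17}$$

For the lower bounds, conjugate $\Sigma$ by a uniform random orthogonal matrix. This changes neither the errors nor the law of $(d,d^{\rm in},\hat d)$. Let $B$ and $B_{\rm in}$ be the posterior means of $\Sigma$ given all the data and given the train set. The posterior is invariant under sign changes in a sample eigenbasis. So $B$ is diagonal in the basis $(u_i)$, and its entries are conditional expectations of the $d_i$. The same holds for $B_{\rm in}$, $(v_i)$ and $d^{\rm in}$.

The oracle error is bounded below. Indeed $[\Sigma,E]=[\Sigma-\Xi^O,E]$, the norm $\|E\|_{\rm op}$ is bounded up to exponentially small tails, and
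$$\|[\Sigma,E]\|^2=\frac1{nt}\sum_{i,j}(\sigma_i-\sigma_j)^2\sigma_i\sigma_j\ge c .$$
Conditioning first on the data, and then on $\Sigma$ and the train set, we get
$$(B-B_{\rm in},E_{\rm out})=(\Sigma-B_{\rm in},E_{\rm out})=\|\Sigma-B_{\rm in}\|^2\ge\|\Sigma-B\|^2\ge\|\Sigma-\Xi^O\|^2\ge c .$$
As $\|E_{\rm out}\|^2\le Cn/m$, Cauchy–Schwarz yields
$$\|B\|^2-\|B_{\rm in}\|^2=\|B-B_{\rm in}\|^2\ge cm/n.\tag{18}$$

Jensen's inequality gives $\|\mathbb Ed^{\rm in}\|\le\|B_{\rm in}\|$ and $\|B\|\le\|d\|$. Hence
$$\|d^{\rm in}-\xi_\theta\|\ge\|\xi_\theta\|-\|\mathbb Ed^{\rm in}\|\ge\|B\|-\|B_{\rm in}\|-C\varepsilon_n\ge cm/n-C\varepsilon_n .$$
Since $m^{-1/2}+m/n\ge n^{-1/3}\gg\varepsilon_n$, this proves (8). It also makes the remainder in (17) negligible. Applying Proposition 3.2 to the train set then proves (6).

For the ordinary holdout, Proposition 3.1 of Lamrani, Bongiorno and Potters (2025) reads $\mathcal E(\Xi^H)=\|d\|^2-(1-2/m)\|d^{\rm in}\|^2$. The difference $\|d^{\rm in}\|^2-\|B_{\rm in}\|^2$ is a mean conditional variance, so it is $O(\varepsilon_n^2)$ for an admissible split. Thus
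$$\mathcal E(\Xi^H)\ge\frac2m\|d^{\rm in}\|^2+\|B-B_{\rm in}\|^2-C\varepsilon_n^2 .$$
With (18), this proves the second part of (7).

The eigenvalues of $B$ and $B_{\rm in}$ are within $C\varepsilon_n$ of $\xi_\theta$ and $\xi_{\theta_{\rm in}}$ in norm. This remains true after sorting, because the profiles are non-increasing. The Hoffman–Wielandt inequality gives $\|B-B_{\rm in}\|\ge\sqrt\Delta-C\varepsilon_n$. With (6), this proves the first part of (7). ∎

#### 3.1.3 Optimal split

We now follow an oracle eigenvalue of fixed rank as the sample grows. A dot denotes a derivative in $\theta$ at fixed $s$, and $\phi=\arg w$.

**Proposition 3.3.** *Let $H$ satisfy (H1) and be finitely supported or equal to $H_p$. The following hold uniformly over such $H$ and admissible splits.*

*(i) If $q<1$, then $\Delta\le C/k^2$, and $k^2\Delta\to D$ as $k\to\infty$, where*
$$D=\theta^2\|\dot\xi_\theta\|^2=\int\xi^2\Big(1-\frac{\theta\dot x}x+2\theta\operatorname{Re}\frac{(\dot x-w)w'}w\Big)^2d\mu,\qquad\dot x=\frac{|w|\phi}{\sin\phi}.\tag{19}$$

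*(ii) If $q>1$, then $\Delta=J^2/(qk)+O(k^{-5/3})$.*

*Proof.* By (3), $\pi s=\operatorname{Im}f(x,w(x))$ at $x=x_\theta(s)$. For finitely supported $H$, if $b=0$, then $s=\theta$ when $w<0$ and $s=H((w,\infty))$ when $w>0$. So, apart from finitely many $s\in(0,1)$, we have $b>0$ for every $\theta>s$. For $H_p$ the same follows from Section 2.3.

The partial derivatives of $\operatorname{Im}f(x,w(x))$ in $x$ and $\theta$ are $-b/|w|^2$ and $\phi$. The implicit function theorem gives the stated $\dot x$, and then $\dot w=(\dot x-w)w'$. Differentiating $\xi=\theta|w|^2/x$ gives the integrand in (19).

**The region $a\ge0$.** Here
$$0\le\dot x-a\le\tfrac\pi2(|w|-a)\le\tfrac\pi2b.\tag{20}$$
For the middle inequality, consider $\frac\pi2\sin\phi(1-\cos\phi)-\phi+\sin\phi\cos\phi$. It vanishes at $0$ and $\pi/2$. Its derivative, $(1-\cos\phi)[(\pi-2)\cos\phi-2+\pi/2]$, is first positive and then negative.

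Consequently $|\dot w|\le Cb|w'|\le C/b$ and $|\dot\xi|\le C(1+b|w'|)$. Property 2.1 gives, for every $b_0>0$,
$$\int_{a\ge0,\;b\le b_0}\dot\xi^2ds\le Cb_0\int_{b>0}(1+b^2|w'|^2)\,dx\le Cb_0.\tag{21}$$

If $q<1$, this region is the whole spectrum. So $\|\dot\xi_\theta\|\le C$ and $\Delta\le C/k^2$. For the limit, it suffices to show that $\theta\mapsto\dot\xi_\theta$ is continuous in $L^2$, uniformly in $H$ and $\theta$.

At fixed $s$, the function $b^2$ is $C$-Lipschitz in $\theta$. Let $|\theta-\tilde\theta|\le cb_0^2$. By (21) at both parameters, the set where $b\le b_0$ at $\theta$ contributes $O(b_0)$ to $\|\dot\xi_\theta-\dot\xi_{\tilde\theta}\|^2$. Elsewhere $b\ge b_0/2$ at all intermediate parameters, so $|Z'|\ge cb_0^2$ and $|Z''|\le Cb_0^{-3}$. There $\ddot\xi$ is bounded in terms of $b_0$. Letting $\tilde\theta\to\theta$ and then $b_0\to0$ proves (i).

**The region $w_-<a<0$**, present when $q>1$. Here $Q\asymp1$. By (2),
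$$Z'=2ib\Big\langle\frac{\sigma^2}{Q(w-\sigma)}\Big\rangle,$$
and the bracket has real part at most $-c$. So $|Z'|\asymp b$, $\operatorname{Re}Z'\asymp b^2$ and $da/dx=\operatorname{Re}w'\asymp1$. It follows that $\dot x$ and $\dot a=(\dot x-a)\operatorname{Re}w'+b\operatorname{Im}w'$ are $O(1/b)$.

The first equation of (2) defines $b^2$ as a function of $(a,\theta)$ with bounded derivatives and $\partial_ab^2\ge2h_1$. Thus $\dot\xi=O(1/b)$ and $b^2\asymp a-w_-$. This region contributes at most $C\int da/b\le C$ to $\int\dot\xi^2ds$. Moreover $\theta-s\asymp(a-w_-)^{3/2}$, and $\xi$ is Lipschitz in $a$. Hence
$$|\xi_\theta(s)-\xi_\theta(\theta^-)|\le C(\theta-s)^{2/3}.\tag{22}$$
This extends to all $s<\theta$, because $\theta-s\ge c$ when $a\ge0$.

Let $h=\theta-\theta_{\rm in}=1/(qk)$, and split $\Delta$ into three parts.

- On $(0,\theta_{\rm in})$, the $L^2$ bound on $\dot\xi$ gives $O(h^2)$.
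- On $(\theta,1)$ we get $O(h^2)$, since the equations for $w_0$ and $w_-$ make $\xi_{\rm ker}$ and $\xi_\theta(\theta^-)$ Lipschitz in $\theta$.
- On $(\theta_{\rm in},\theta)$, (22) gives $h(J+O(h^{2/3}))^2$.

This proves (ii). ∎

**Corollary 3.1.** *Fix $q\ne1$ and assume (H1). Let $k_{\rm opt}$ minimize the expected Frobenius error of $\Xi^{RH}$ over all splits, and write $M=M(1/q)$. If $q<1$, then $c\le D\le C$ and*
$$k_{\rm opt}\sim\Big(\frac{D\,t}M\Big)^{1/3},\qquad\min_k\mathcal E(\Xi^{RH})\sim3\Big(\frac{M^2D}{t^2}\Big)^{1/3}.$$
*If $q>1$, then $c\le J\le C$ and*
$$k_{\rm opt}\sim\frac Jq\sqrt{\frac n{2M}},\qquad\min_k\mathcal E(\Xi^{RH})\sim2J\sqrt{\frac{2M}n}.$$

*Proof.* By (6) and Proposition 3.3, the minimum tends to zero. So (8) forces $k_{\rm opt}\to\infty$, and the optimal split is admissible. For $q<1$, comparing (6) with (8) at $k\asymp n^{1/4}$ shows that $D\ge c$. For $k\to\infty$, the excess error is thus equivalent to
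$$\frac{2Mk}t+\frac D{k^2}\quad(q<1),\qquad\frac{2Mk}t+\frac{J^2}{qk}\quad(q>1).$$
After rescaling $k$ by the stated value, these are proportional to $2y+y^{-2}$ and $y+y^{-1}$. Both have their only minimum at $y=1$ and diverge at $0$ and $\infty$. ∎

For $q>1$, the square-root law comes from the $m$ ranks at which a kernel vector of $E_{\rm in}$ is matched with a nonzero eigenvalue of $E$. These ranks can be repaired.

**Corollary 3.2.** *Let $q>1$ and $k\asymp n^{1/3}$. In $\Xi^{RH}$, replace $\hat d_i$ by $\hat d_{i-m}$ for $t_{\rm in}<i\le t$. The resulting estimator has excess error $O(n^{-2/3})$.*

*Proof.* Each $\hat d_i$ is used at most twice, so the squared random errors remain $O(1/m+\varepsilon_n^2)$. On $(\theta_{\rm in},\theta)$ the train profile becomes $\xi_{\theta_{\rm in}}(s-h)$. By (22), this is within $O(h^{2/3})$ of $\xi_\theta(s)$. The term $J^2h$ is replaced by $O(h^{7/3})$, and the total is $O(1/m+\varepsilon_n^2+h^2)$. ∎

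### 3.2 White inverse Wishart case

We now fix $p>0$ and $q\ne1$, and also average the errors over $\Sigma$.

**Proposition 3.4.** *For a white inverse Wishart population, (6) and Corollary 3.1 hold with the profiles of $H_p$. The constants are*
$$M=1+\frac{p^2}{p+q},\qquad J=r\lambda_-,\qquad D=\kappa\,\frac{p^2q^2}{(p+q)^3},\qquad\kappa=\frac14+\frac{\operatorname{Var}_\mu(\dot x-a)}\beta\in\Big[\frac14,\frac\pi8\Big].$$
*In particular, for $q<1$,*
$$k_{\rm opt}\sim\Big(\frac{\kappa\,p^2q}{(p+q)^2(p+p^2+q)}\Big)^{1/3}n^{1/3}.$$

*Proof.* By Gaussian concentration, (H1) holds with suitable constants except with probability $O(e^{-cn})$. The errors given $\Sigma$ are at most $C\tau(\Sigma^2)$, and $\mathbb E\tau(\Sigma^4)$ is bounded. So the exceptional event is negligible.

The profile is continuous in $L^2$ under convergence of $\theta$ and weak convergence of $H$. Indeed, $w$ converges in the upper half-plane by uniqueness, and then uniformly on $I$ because $|w'|\le C\eta^{-2/3}$. The quantiles therefore converge almost everywhere. Thus $M$ and $\Delta$ are continuous, and so are $D$ and $J^2$, as the uniform limits in Proposition 3.3. Treating bounded $k$ and $k\to\infty$ separately, dominated convergence lets us replace $H$ by $H_p$ in the average of (6). The values of $M$ and $J$ follow from (5).

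Let $q<1$. By (5), $\xi=(px+1)/(p\theta+1)$. Hence
$$\theta\dot\xi=r(\dot x-\xi)=r\Big(\frac{\lambda-\xi}2+Y\Big),\qquad Y=\dot x-\frac{\lambda+\xi}2=\dot x-a-\frac\beta2 .$$
The first two moments of $\mu$ are $\theta$ and $(1+p)\theta^2+\theta$. Differentiating them gives $\int\dot x\,ds=1$ and $\int\dot x\lambda\,ds=1+p+q/2$. Also $\int\lambda^2ds=1+p+q$ and $\int\lambda\xi\,ds=1+p$. So $Y$ is orthogonal to $1$ and to $\lambda$.

Since $\lambda-\xi=(1-r)(\lambda-1)$ has squared norm $\beta$, we get $D=r^2(\beta/4+\|Y\|^2)$, which is the stated formula.

Finally, $|w|=\sqrt{\lambda\xi}\le a+\beta/2$. By (20), $\dot x-a$ takes values in $[0,\pi\beta/4]$. Its mean is $\beta/2$, so its variance is at most $(\pi-2)\beta^2/8$. As $\beta<1$, this gives $\kappa\le\pi/8$. ∎

#### 3.2.1 The two versions of $k$-fold cross-validation

**Corollary 3.3.** *For a white inverse Wishart population, consider admissible splits with integer $k$ dividing $t$ and $2\le k=o(n^{1/3})$. If $q<1$, then*
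$$\frac14-o(1)\le\frac{\mathcal E(\Xi^{RCV})}{\mathcal E(\Xi^{CV})}\le\frac{\pi/2}{(1+\sqrt{1-1/k})^2}+o(1),$$
*and the right side is eventually below $0.54$. If $q>1$ and $k\to\infty$, the ratio is equivalent to $k\,\lambda_-^2(p+q)/q^3$ and tends to infinity.*

*Proof.* The eigenvalues $\hat d$ of each fold are within $O(m^{-1/2}+\varepsilon_n)=o(1/k)$ of $\xi_{\theta_{\rm in}}$ in norm. So is their average. Hence $\mathcal E(\Xi^{RCV})^{1/2}=(1+o(1))\sqrt\Delta+o(1/k)$, with $\Delta$ computed from $H_p$.

Given $X$, the matrix $\Sigma$ is again inverse Wishart, with mean
$$B=r_nE+(1-r_n)\mathbb 1,\qquad r_n=\frac t{t+t^*-n-1}.$$
The posterior variance of $u^T\Sigma u$ is $2(u^TBu)^2/(t+t^*-n-3)$. Thus $\|\Xi^O-B\|^2=O(1/n)$, and $\|\Xi^H-B_{\rm in}\|^2=O(1/m)$ in each fold. By orthogonality,
$$\mathcal E(\Xi^{CV})=\|\Xi^{CV}-B\|^2+\|B-\Xi^O\|^2 .$$
The train covariances average to $E$, and $\|E-\mathbb 1\|^2\to p+q$. With $q_{\rm in}=n/t_{\rm in}$, it follows that
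$$\mathcal E(\Xi^{CV})^{1/2}\sim\Big(\frac p{p+q}-\frac p{p+q_{\rm in}}\Big)\sqrt{p+q}=(1+\rho)\,g,$$
where
$$g=\frac p{\sqrt{p+q}}-\frac p{\sqrt{p+q_{\rm in}}}\asymp\frac1k,\qquad\rho=\sqrt{\frac{p+q}{p+q_{\rm in}}}\in\big[\sqrt{1-1/k},\,1\big].$$

Now $g$ is the difference of the standard deviations of the two profiles, so $\sqrt\Delta\ge g$. For $q<1$, Proposition 3.4 gives
$$\sqrt\Delta\le\int_{\theta_{\rm in}}^\theta\|\dot\xi_\vartheta\|\,d\vartheta\le\sqrt{\pi/8}\int_q^{q_{\rm in}}\frac{p\,dy}{(p+y)^{3/2}}=\sqrt{\pi/2}\;g .$$
This proves the two bounds. For $q>1$ and $k\to\infty$, we have $\Delta\sim r^2\lambda_-^2/(qk)$ and $\mathcal E(\Xi^{CV})\sim r^2\beta/k^2$, which gives the last claim. ∎

For $q<1$, this ordering is the opposite of the one reported by Lamrani, Bongiorno and Potters (2025). It does not contradict their simulations, because the terms neglected here can dominate at moderate $n$ or larger $k$.

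## 4 Conclusion

We computed the excess error of the holdout estimator when its eigenvectors are refitted on the whole sample. To leading order, refitting never hurts at an admissible split. For $q<1$ it changes the optimal test size from order $n^{1/2}$ to $n^{2/3}$, and the excess error from order $n^{-1/2}$ to $n^{-2/3}$. For $q>1$ the same rate is reached once the mismatched ranks are shifted.

Our proofs require Gaussian data, a well-conditioned population and $q\ne1$. The comparison of the two $k$-fold estimators is limited to inverse Wishart populations and $k=o(n^{1/3})$. We do not know whether the same ordering holds for every population spectrum.
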